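# Sharp conditions for almost sure Bayesian adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing [16] turned the in-probability adaptation theorem of Ghosal, Lember and van der Vaart [7] into an almost sure one by assuming an exponential moment of the log likelihood ratio and a rate with $n\varepsilon_n^2\gtrsim\log n$. We replace both assumptions by the convergence of one series, and show that this test is necessary as well as sufficient. For a prior that does not change with $n$, the hypotheses of [7] give almost sure adaptation once $\sum(n\varepsilon_n)^{-2}<\infty$. For such a prior the basic theorem of Ghosal, Ghosh and van der Vaart [6] holds almost surely with no added hypothesis. At the parametric boundary we prove a law of the iterated logarithm from Hellinger prior mass alone, with the best possible constant $\max(2,1+D/2)$ in dimension $D$. For log spline densities we give an almost sure oracle inequality over all dimensions, and show that with fixed model weights a logarithmic factor cannot be avoided.

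## 1. Introduction

A hierarchical prior leaves the choice among several density models to the data. Let $X_1,X_2,\ldots$ be independent observations from a distribution $P_0$ with density $f_0$, and write $X^n=(X_1,\ldots,X_n)$. Given countably many models $\mathcal P_\gamma$, priors $\Pi_\gamma$ on them and weights $\lambda_\gamma$, all of which may depend on $n$, the overall prior is

$$\Pi_n=\sum_\gamma\lambda_\gamma\Pi_\gamma. \tag{1.1}$$

We view it as a measure on the disjoint union of the models, so that events may refer to the index $\gamma$. With $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$, the posterior is

$$\Pi_n(A\mid X^n)=\frac{\int_AR_n\,d\Pi_n}{\int R_n\,d\Pi_n}.$$

It adapts almost surely if $\Pi_n(d(f,f_0)\ge r\varepsilon_n\mid X^n)\to0$ almost surely for some constant $r$, where $\varepsilon_n$ is the rate of the best single model.

Put $\ell_f=\log(f_0/f)$. The in-probability theorems of [6; 7] ask for prior mass in the Kullback–Leibler ball

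$$B_2(\varepsilon)=\{f:P_0\ell_f\le\varepsilon^2,\ P_0\ell_f^2\le\varepsilon^2\}.$$

See Han [9] and Kleijn [12] for later general theorems. The almost sure theorems known to us use smaller balls and add up error probabilities over all $n$. Thus [6, Theorem 2.2] involves $\|f_0/f\|_\infty$, and [8, Theorem 2] involves higher moments of $\ell_f$. For hierarchical priors, Theorem 2.1 of Xing [16] uses balls for the modified Hellinger distance $H_*$, which satisfies

$$P_0e^{\ell_f/2}=1+\tfrac32H_*(f_0,f)^2, \tag{1.2}$$

and requires $n\varepsilon_n^2\gtrsim\log n$.

Our aim is to find out what almost sure convergence really costs. The answer depends on the tail of $\ell_f$ and on how often the priors inside the models are changed. Theorem 2.1 is the general result. Corollary 2.2 and Theorem 2.3 turn it into a series test and prove the test necessary. Corollary 2.4 and Theorem 2.5 treat the hypotheses of [7] and [6]. In the latter case the second moment of $\ell_f$ can be lowered to a $\psi$-moment exactly when $\int^\infty dy/\psi(y)<\infty$. Theorem 2.6 is the law of the iterated logarithm.

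Two statements of [16] need correction. Its Theorem 2.1 fails for small values of the parameter $\alpha$, as we show after our Theorem 2.1. Its Theorem 3.1 on log splines is refuted by our Theorem 3.2.

Several tools are borrowed. Covering by convex sets goes back to Le Cam [13], and we use it in the form of Walker [15] and Xing [16]. Maximal inequalities on geometric blocks are classical, see Darling and Robbins [2]. Gassiat and van Handel [5] use such inequalities for penalized likelihood under bracketing conditions. Neighbourhoods defined by the lower tail of $R_n$ occur, for convergence in probability, in [12]. Very small Hellinger balls replace Kullback–Leibler balls in the work of Le Cam and in Birgé [1].

We write $H(f,g)=\|\sqrt f-\sqrt g\|_2$. The metric $d$ satisfies $d\le H$, and its closed balls are stable under mixing, as in [7; 16]. The covering number is $N(\delta,\mathcal G,d)$. The map $(x,f)\mapsto f(x)$ and all sets considered are assumed measurable. The symbols $P$ and $E$ refer to $P_0^\infty$, while $\lesssim$ and $\approx$ hide constant factors. Ville's inequality states that $P(\sup_{n\ge m}Y_n\ge a)\le EY_m/a$ for a nonnegative supermartingale $Y_n$.

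## 2. Adaptation and Model Selection

Let $n_1<n_2<\cdots$ and $m_k=n_{k+1}-1$. We assume that on the $k$th *block* $n_k\le n\le m_k$ the index set $I_k$, the models $\mathcal P_{k,\gamma}$ and the priors $\Pi_{k,\gamma}$ stay the same. The weights $\lambda_{n,\gamma}$ may change at every $n$. The choice $n_k=k$ imposes no restriction. If the priors inside the models are fixed, we can take $n_k=2^k$.

Let $\beta_k$ be the index of the best model, $\rho_k$ its rate, and $x_k=n_k\rho_k^2$. Attach to each model a radius $\rho_{k,\gamma}\ge\rho_k$. The models that are too large form the set $I_k^+=\{\gamma:\rho_{k,\gamma}>\rho_k\}$. Write

$$A_{k,\gamma}(\delta)=\{f\in\mathcal P_{k,\gamma}:d(f,f_0)\le\delta\}.$$

For a set $W_k\subset\mathcal P_{k,\beta_k}$ of positive prior mass and a constant $K>0$, define

$$Q_k=\sum_{\gamma\in I_k}\Big(\max_{n_k\le n\le m_k}\frac{\lambda_{n,\gamma}}{\lambda_{n,\beta_k}}\Big)\frac{\Pi_{k,\gamma}}{\Pi_{k,\beta_k}(W_k)},\qquad p_k=\sup_{f\in W_k}P\big(R_{m_k}(f)<e^{-Kx_k}\big).$$

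Hypotheses need only hold for large $k$ or $n$.

**Theorem 2.1.** *Let $C,F,G,K,L,r>0$, $0<\alpha<1$, $0<\xi<1/2$ and $\kappa=\min(\alpha,1-\alpha)$ satisfy*

$$\varphi(r):=\kappa\big((1-2\xi)r-1\big)_+^2-\alpha Lr^2\ \ge\ C+F+G+\alpha K. \tag{2.1}$$

*Let $\mu_{k,\gamma}\ge0$ satisfy $\sum_\gamma\mu_{k,\gamma}^\alpha=O(e^{Fx_k})$. Assume that*

(1) $N\big(\xi j\rho_{k,\gamma},A_{k,\gamma}(j\rho_{k,\gamma}),d\big)\le e^{Gn_k\rho_{k,\gamma}^2}$ *for all $\gamma\in I_k$ and integers $j>r$,*

(2) $Q_k\big(A_{k,\gamma}(j\rho_{k,\gamma})\big)\le\mu_{k,\gamma}e^{Lj^2n_k\rho_{k,\gamma}^2}$ *for all $\gamma\in I_k$ and integers $j>r$,*

(3) $\sum_kq_k<\infty$, *where* $q_k=e^{Kx_k}\sum_{\gamma\in I_k^+}Q_k\big(A_{k,\gamma}(r\rho_{k,\gamma})\big)$,

(4) $\sum_k(p_k+e^{-Cx_k})<\infty$.

*Then, almost surely as $k\to\infty$,*

$$\max_{n_k\le n\le m_k}\Pi_n\big(d(f,f_0)\ge r\rho_k\ \text{ or }\ \gamma\in I_k^+\,\big|\,X^n\big)\longrightarrow0.$$

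For $\alpha\ge1/3$ this contains Theorem 2.1 and the first part of Theorem 2.4 of [16], with the same $r$. To see it, take $n_k=k$, $\xi=1/3$ and $K=3+2C$, and let $F$ be the constant called $J$ there. Let $\rho_{k,\gamma}$ be the best rate on the set $I_n^1$ of [16] and the model's own rate on $I_n^2$. Let $W_k$ be the $H_*$-ball of radius $\rho_k$ in the best model. Conditions (1)–(3) follow directly. Since (1.2) gives $p_k\le e^{-Cx_k}$, so does (4). Finally, let $\Sigma$ denote the right side of (2.1). We have $\Sigma>1$ and $\kappa\ge(1-\alpha)/2$, so the lower bound on $r$ in [16] gives $r\ge3$ and

$$\varphi(r)\ge r\Big(\big(\tfrac{1-\alpha}{18}-\alpha L\big)r-\tfrac13\Big)\ge r(\Sigma-\tfrac13)\ge\Sigma.$$

A restriction on $\alpha$ is needed in [16]. The exponent $(1-\alpha)/2$ in its Lemma 4.2 is valid only for $\alpha\ge1/3$. For $\alpha<1/19$ its theorem admits $L>1$, which no theorem of this type can do. Indeed, let $f_1=(1-\delta)f_0+\delta g$, where $g$ and $f_0$ have disjoint supports and $\delta$ is so small that $-\log(1-\delta)<LH(f_0,f_1)^2$. Put prior mass $e^{-nLH(f_0,f_1)^2}$ on $f_0$ and the rest on $f_1$. The entropy and prior mass conditions hold for $d=H$, yet the posterior concentrates on $f_1$. In contrast, (2.1) admits every $L<1$ when $\alpha\le1/2$, $\xi$ is small and $r$ is large.

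We next make condition (4) explicit. A *gauge* is a positive nondecreasing function $\psi$ on $[1,\infty)$ such that $\psi(y)/y$ is either nonincreasing, or nondecreasing and log-concave. Set $\psi(\infty)=\lim_{y\to\infty}\psi(y)$ and

$$B_\psi(\eta)=\big\{f:H(f,f_0)\le\eta,\ P_0[\psi(\ell_f);\,\ell_f>1]\le\eta^2\big\}.$$

Up to constant factors in the radius, the gauges $1$, $y$ and $y^2$ give the Hellinger ball, the ball $\{P_0\ell_f\le\eta^2\}$ and $B_2(\eta)$. In the same sense, the ball for $ye^{y/4}$ contains the $H_*$-ball. The constant $K_\psi$ below is that of Lemma 4.3.

**Corollary 2.2.** *Let $m_k\le2n_k$, $0<\eta_k\le\rho_k$, $W_k=\mathcal P_{k,\beta_k}\cap B_\psi(\eta_k)$, $C\ge2$ and $K=CK_\psi$. Then condition (4) may be replaced by*

$$\sum_k\Big(e^{-Cx_k}+\frac{n_k\eta_k^2}{\psi(Cx_k)}\Big)<\infty. \tag{2.2}$$

*Proof.* Apply Lemma 4.3 with $m=m_k$ and $y=Cx_k$. □

The test (2.2) is exact for every gauge and every block structure.

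**Theorem 2.3.** *Let $\rho_k\to0$, $x_k\to\infty$ and $0<\eta_k\le\rho_k$, and suppose that the series (2.2) diverges for every $C$.*

(i) *There are a density $f_0$ and priors, constant on blocks, with the following properties. For $d=H$, for $W_k$ as in Corollary 2.2 and for arbitrary values of the other constants, conditions (1)–(3) hold for all large $r$. Yet for every $r$,*

$$\limsup_k\Pi_{n_k}\big(H(f,f_0)\ge r\rho_k\mid X^{n_k}\big)\ge1/2\quad\text{almost surely.}$$

(ii) *If $n_k=2^k$, $\eta_k=\rho_k$ and $x_k\le x_{k+1}\le\theta x_k$ for some $\theta<2$, one prior can be used for all $n$.*

Take $\eta_k=\rho_k=\varepsilon_{n_k}$, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\uparrow\infty$. Then (2.2) holds for some $C$ in precisely the following cases.

| $\psi(y)$ | Arbitrary priors, $n_k=k$ | Fixed priors within models, $n_k=2^k$ |
|---|---|---|
| $ye^{y/4}$ | $n\varepsilon_n^2\gtrsim\log n$ | $n\varepsilon_n^2\gtrsim\log\log n$ |
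| $y^s$, $s>2$ | $\sum(n\varepsilon_n^2)^{1-s}<\infty$ | $\sum n^{-1}(n\varepsilon_n^2)^{1-s}<\infty$ |
| $y^2$ | never | $\sum(n\varepsilon_n)^{-2}<\infty$ |
| $y\log^s(ey)$, $s>0$ | never | $\sum n^{-1}\log^{-s}(n\varepsilon_n^2)<\infty$ |
| $y$ | never | never |

Weaker balls become usable when $\eta_k$ is smaller than $\rho_k$. For example, Hellinger balls suffice if $x_k\gtrsim\log k$ and $\sum_kn_k\eta_k^2<\infty$.

For the ball $B_2$ we can keep the original constants of [7]. In our notation, with $n_k=k=n$, $\rho_n=\varepsilon_n$ and $W_n=\mathcal P_{n,\beta_n}\cap B_2(\varepsilon_n)$, the hypotheses of [7, Theorem 2.1] with testing constant $1/9$ imply the following, where $r$ is their $IB$.

**(GLV)** Conditions (1) and (2) hold with $\xi=1/6$ and $\sum_\gamma\sqrt{\mu_{n,\gamma}}\le e^{n\varepsilon_n^2}$. Moreover $r^2>36\max(1,G)$, $r^2(1/9-2L)>3$, and

$$\sum_{\gamma\in I_n^+}Q_n\big(A_{n,\gamma}(r\rho_{n,\gamma})\big)=o\big(e^{-2n\varepsilon_n^2}\big).$$

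**Corollary 2.4.** *Let $\Pi$ be a fixed prior which for each $n$ has a representation (1.1) satisfying (GLV). If $n\varepsilon_n^2$ is nondecreasing and $\sum(n\varepsilon_n)^{-2}<\infty$, then $\Pi(d(f,f_0)\ge2r\varepsilon_n\mid X^n)\to0$ almost surely.*

*Proof.* Let $n_{k+1}=\lfloor6n_k/5\rfloor+1$, and use on block $k$ the representation belonging to $n_k$. By condensation, $\sum1/x_k<\infty$. Take $\alpha=1/2$, $C=F=1$ and $K=3/2$. Chebyshev's inequality gives $p_k\le1.2x_k/(0.3x_k)^2$, and $q_k=o(e^{-x_k/2})$. Hence (3) and (4) hold. Since $r>6$,

$$\varphi(r)\ge\frac{r^2}8-\frac{r^2}{36}+\frac34\ge2+G+\frac34,$$

which is (2.1). Finally, $\varepsilon_{n_k}\le2\varepsilon_n$ on block $k$. □

Hierarchical priors are often analysed through a sieve made of the models that are not too large. Under the usual conditions of that method, no restriction on the rate remains.

**Theorem 2.5.** *Let $\Pi$ be a fixed prior, let $n\varepsilon_n^2\to\infty$, and let $\psi$ be a gauge with $\int_1^\infty dy/\psi(y)<\infty$. Put $K=K_\psi$. Assume that for some sets $\mathcal F_n$ and constants $F,G>0$,*

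$$N(\varepsilon_n,\mathcal F_n,d)\le e^{Gn\varepsilon_n^2},\qquad\Pi(\mathcal F_n^c)\le e^{-(F+K+2)n\varepsilon_n^2},\qquad\Pi(B_\psi(\varepsilon_n))\ge e^{-Fn\varepsilon_n^2}.$$

*Then, with $r=3+\sqrt{2(3G+F+K+3)}$, almost surely for all large $n$,*

$$\Pi\big(d(f,f_0)\ge r\varepsilon_n\mid X^n\big)\le8e^{-n\varepsilon_n^2/2}.$$

*The same holds with $B_2$ in place of $B_\psi$ and $K=2$.*

*If instead $\int_1^\infty dy/\psi(y)=\infty$ and $\varepsilon_n=n^{-a}$ with $0<a<1/2$, then for $d=H$ some fixed prior satisfies the three conditions although its posterior does not converge almost surely at rate $\varepsilon_n$.*

With $B_2$ and $G=1$ these are exactly the hypotheses of [6, Theorem 2.1]. Hence every Hellinger rate obtained from that theorem for a fixed prior is an almost sure rate.

Finally we consider a best model of finite dimension, where the term $\log\log n$ dominates. Here $d=H$ and $U(\varepsilon)=\{f:H(f,f_0)\le\varepsilon\}$. We assume no smoothness, no common support and no moment of $\ell_f$.

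**Theorem 2.6.** *Let $\Pi=\sum\lambda_\gamma\Pi_\gamma$ be fixed, let $D>0$, and write $A_\gamma(\varepsilon)=\mathcal P_\gamma\cap U(\varepsilon)$. Assume that for each $\xi>0$ there is $K_\xi$ such that, for all $\varepsilon>0$ and $t\ge1$,*

$$\sum_\gamma\Big(\lambda_\gamma\Pi_\gamma\big(A_\gamma(t\varepsilon)\big)\,N\big(\xi t\varepsilon,A_\gamma(t\varepsilon),H\big)\Big)^{1/2}\le K_\xi\big(t^D\,\Pi(U(\varepsilon))\big)^{1/2}. \tag{2.3}$$

*Then for every $c>c_D:=\max(2,1+D/2)$,*

$$\Pi\big(nH(f,f_0)^2\ge c\log\log n\mid X^n\big)\longrightarrow0\quad\text{almost surely.}$$

*For every $D>0$ and $0<c<c_D$, this fails for some $f_0$ and $\Pi$ satisfying (2.3).*

Condition (2.3) holds, for instance, if there are finitely many models of finite metric dimension and $\Pi(U(\varepsilon))\approx\varepsilon^D$ for $\varepsilon\le1$. The value $2$ comes from Gaussian fluctuations. The value $1+D/2$ comes from a single observation that rules out most densities near $f_0$.

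## 3. Log Spline Density Models

Fix an order $q$ and $M\ge1$. For $J\ge\max(q,2)$, let $B_1,\ldots,B_J$ be the B-splines of order $q$ on $J-q+1$ equal subintervals of $[0,1]$. The model $\mathcal P_J$ consists of the densities

$$f_\theta\propto\exp\Big(\sum_j\theta_jB_j\Big),\qquad\theta\in\Theta_J=\Big\{\theta:\sum_j\theta_j=0,\ \|\theta\|_\infty\le M\Big\}.$$

As in [7; 16], the prior $\Pi_J$ has a Lebesgue density on $\Theta_J$ lying between $c_0^{-J}$ and $c_0^J$. The constants $c_1,c_2,\ldots$ of this section depend only on $q$, $M$ and $c_0$.

We use the following standard facts, see [7, Section 7]. Functions in $C^\beta[0,1]$ with $\beta\le q$ are approximated uniformly by splines with error $O(J^{-\beta})$. For all $\theta\in\mathbb R^J$, $\|\sum\theta_jB_j\|_\infty\approx\|\theta\|_\infty$. On $\Theta_J$,

$$\|\log f_\theta\|_\infty\le2M,\qquad H(f_\theta,f_{\theta'})\approx\|\theta-\theta'\|_2/\sqrt J.$$

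Among densities with $\|\log f\|_\infty\le2M$, the quantities $H$, $H_*$, $\|f-g\|_2$ and $\|\log f-\log g\|_2$ are comparable.

Put $b_J=H(f_0,\mathcal P_J)$ and $A_J(\delta)=\mathcal P_J\cap U(\delta)$. Then

$$\Pi_J(A_J(\delta))\le(c_1\delta)^{J-1},\qquad\Pi_J(A_J(\delta))\ge(c_2\delta)^{J-1}\ \text{ if }2b_J\le\delta\le1, \tag{3.1}$$

with $c_2\le1\le c_1$, and $N(\delta/3,A_J(\delta),H)\le e^{c_3J}$. The upper bounds hold because $A_J(\delta)$ has Euclidean diameter $\lesssim\delta\sqrt J$. For the lower bound, shrink $\Theta_J$ towards a best approximation by a small multiple of $\delta$, and note that $\Theta_J$ has volume at least $c_0^{-J}$.

We take all dimensions, with weights proportional to

$$\lambda_{n,J}=(n/J)^{(J-1)/2}e^{-\Lambda J}.$$

Weights which offset the volume factor in this way were used for convergence in probability in [7; 10; 11].

**Theorem 3.1.** *For every $\Lambda\ge\Lambda_0(q,M,c_0)$ there is $r'$ with the following property. If $\inf_Jb_J=0$ and*

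$$\varepsilon_n^2=\min_J\Big(b_J^2+\frac Jn\Big)+\frac{\log\log n}n,$$

*then $\Pi_n\big(H(f,f_0)\ge r'\varepsilon_n\text{ or }J>r'n\varepsilon_n^2\mid X^n\big)\to0$ almost surely.*

Suppose that $f_0\in C^\beta[0,1]$ and $\|\log f_0\|_\infty$ is at most a small multiple of $M$. The almost sure rate is then $n^{-\beta/(2\beta+1)}$, for all $\beta\in(0,q]$ at once. If $f_0$ lies in one of the models, the rate is $\sqrt{\log\log n/n}$, which is outside the range of [16].

*Proof.* The assumption implies $\|\log f_0\|_\infty\le2M$. Take $n_k=2^k$, and let $\beta_k$ minimize $b_J^2+J/n_k$. Set

$$\rho_k^2=\Big(4+\Lambda+\log\frac1{c_2}\Big)\Big(b_{\beta_k}^2+\frac{\beta_k+\log k}{n_k}\Big),\qquad\rho_{k,J}^2=\max\Big(\rho_k^2,\frac J{n_k}\Big),$$

and $W_k=A_{\beta_k}(\rho_k)$. By (1.2) and $H_*\lesssim H$, there is $K=K(M)$ with $p_k\le e^{-x_k}$. Since $x_k\ge4\log k$, condition (4) holds with $C=1$. Condition (1) holds with $\xi=1/3$ and $G=c_3$.

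For large $k$, (3.1) gives

$$\lambda_{n_k,\beta_k}\Pi_{\beta_k}(W_k)\ge(c_2e^{-\Lambda})^{\beta_k}\ge e^{-x_k}.$$

Hence, with $v=n_k\rho_{k,J}^2/J\ge1$ and any real $j\ge1$,

$$Q_k\big(A_J(j\rho_{k,J})\big)\le e^{x_k}e^{-\Lambda J}\big(c_1j\sqrt{2v}\big)^{J-1}\le e^{-\Lambda J}(c_4j)^{n_k\rho_{k,J}^2}.$$

Take $\alpha=1/2$, $L=1/18$, $F=1$ and $\mu_{k,J}=e^{-\Lambda J}$. Then (2) and (2.1) hold for a large $r$ that does not depend on $\Lambda$.

Now $I_k^+=\{J>x_k\}$. If $\Lambda\ge K+\log(c_4r)+1$, then $q_k\le\sum_{J>x_k}e^{-J}\le2e^{-x_k}$, which gives (3). Since $\rho_k\lesssim\varepsilon_n$ on block $k$, Theorem 2.1 completes the proof. □

With fixed weights the known rate is $n^{-\beta/(2\beta+1)}\sqrt{\log n}$, see [7]. Theorem 3.1 of [16] asserts that the logarithm disappears for finitely many models. Its proof assumes that every smaller model comes within a constant multiple of the best rate of $f_0$, which need not be so. In fact two models already force the full logarithmic factor. Related lower bounds for sieve priors appear in [14].

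**Theorem 3.2.** *Let $1/2<\beta<\gamma\le q$. Give fixed positive weights to two models of dimensions $J_n\approx n^{1/(2\beta+1)}$ and $J_n'\approx n^{1/(2\gamma+1)}$. There are $f_0\in C^\beta[0,1]$, with $\|\log f_0\|_\infty$ arbitrarily small, and $c>0$ such that, along a subsequence,*

$$\Pi_n\big(\|f-f_0\|_2\le c\,n^{-\beta/(2\beta+1)}\sqrt{\log n}\mid X^n\big)\longrightarrow0\quad\text{in probability.}$$

*Proof.* Fix $0<\tau\le1$. For a subsequence $n_k$, put

$$a_k=\tau n_k^{-\beta/(2\beta+1)}\sqrt{\log n_k},\qquad T_k=J'_{n_k}-q+1,\qquad f_0(x)\propto\exp\Big(\sum_ka_k\sin(2\pi T_kx)\Big).$$

As $n_k\to\infty$ we have $a_kT_k^\beta\to0$ and $T_k^{-q}/a_k\to0$. We can therefore choose $n_k$ recursively so that:

- the series has arbitrarily small $C^\beta$ norm;
- $\sum_{l>k}a_l=o(a_k)$;
- the sum of the first $k-1$ terms is uniformly within $o(a_k)$ of a spline on $T_k$ intervals.

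Thus $\log f_0$ is uniformly within $o(a_k)$ of such a spline plus $a_k\sin(2\pi T_kx)$. The centred coefficients of that spline lie in $\Theta_{J'_{n_k}}$. On each knot interval the sine completes one period. Its $L_2$ distance from the splines is therefore at least the distance of $\sin2\pi x$ from the polynomials of degree less than $q$. Consequently, for large $k$,

$$c_5a_k\le b_{J'_{n_k}}\le c_6a_k.$$

Write $n=n_k$ and $y=n^{1/(2\beta+1)}\log n$. The set $A=\{H(f,f_0)<c_5a_k\}$ misses the smaller model. By (3.1), for large $k$,

$$E\int_AR_n\,d\Pi_n\le\Pi_n(A)\le e^{-c'y},$$

with $c'>0$ independent of $\tau$.

In the smaller model, the ball of radius $2c_6a_k$ has prior mass $e^{-o(y)}$, again by (3.1). By (1.2) and Lemma 4.1, $\int R_n\,d\Pi_n\ge e^{-c_7\tau^2y}$ with probability tending to one. Choose $\tau$ with $c_7\tau^2<c'$ and apply Markov's inequality. □

## 4. Appendix

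The first lemma shows that a lower bound for the marginal likelihood at one sample size extends to all smaller ones. It is an argument of Lévy–Ottaviani type and needs no moments.

**Lemma 4.1.** *Let $\nu$ be a probability measure on a set of densities on which $P(R_m(f)<w)\le p$. Then*

$$P\Big(\min_{n\le m}\int R_n\,d\nu<w/4\Big)\le4p.$$

*Proof.* The process $Y_n=\int R_n\,d\nu$ is a nonnegative supermartingale. If $Y_m<w/2$, then $\nu\{f:R_m(f)<w\}>1/2$. By Fubini's theorem and Markov's inequality, this has probability at most $2p$.

Let $\tau$ be the first $n$ with $Y_n<w/4$. On $\{\tau\le m\}$, the conditional probability of $Y_m\ge w/2$ given the past at $\tau$ is at most $1/2$. Hence $P(\tau\le m)\le2P(Y_m<w/2)$. □

**Lemma 4.2** (cf. [15; 16]). *Let $Q$ be a finite measure on a set $B$, all of whose mixtures are at Hellinger distance at least $\delta$ from $f_0$. For $0<\alpha<1$ and $\kappa=\min(\alpha,1-\alpha)$, the process $e^{\kappa n\delta^2}(\int_BR_n\,dQ)^\alpha$ is a supermartingale.*

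*Proof.* From time $n$ to $n+1$ the integral, if positive, is multiplied by $(g/f_0)(X_{n+1})$, where $g$ is a mixture over $B$ determined by $X^n$. By Hölder's inequality,

$$\int g^\alpha f_0^{1-\alpha}\le\Big(\int\sqrt{gf_0}\Big)^{2\kappa}\le(1-\delta^2/2)^{2\kappa}\le e^{-\kappa\delta^2}.\qquad\square$$

Put $z=\sqrt{f/f_0}$ and $H=H(f,f_0)$, so that $P_0(1-z)=H^2/2$ and $P_0(1-z)^2\le H^2$. For $a>0$ there is a constant $C_a$ with

$$\max(z,e^{-1/2})^{-2a}\le1+2a(1-z)+C_a(1-z)^2.$$

This follows from Taylor's formula for $z\ge e^{-1/2}$, and from monotonicity of the right side for smaller $z$. The identity $1/z=2-z+(1-z)^2/z$ allows $C_{1/2}=2$. Also $(1-e^{-1/2})^2\ge1/7$. Therefore

$$P_0e^{a\min(\ell_f,1)}\le1+(a+C_a)H^2,\qquad P_0(\ell_f>1)\le7H^2. \tag{4.1}$$

The next lemma uses the truncation method of Fuk and Nagaev [4].

**Lemma 4.3.** *For each gauge $\psi$ there is $K_\psi$ such that, if $f\in B_\psi(\eta)$ and $y\ge\max(1,m\eta^2)$, then*

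$$P\big(R_m(f)<e^{-K_\psi y}\big)\le e^{-y}+2m\eta^2/\psi(y).$$

*Proof.* Put $b=m\eta^2$ and $p=b/\psi(y)$. We may assume $0<p<1$. Let $\theta=y^{-1}\log(1/p)$. We claim that for some $c=c(\psi)>0$ and all $u=vy\in[1,y]$,

$$\psi(u)\ge c\,v\,b^{1-v}\psi(y)^v=c\,v\,b\,e^{\theta u}. \tag{4.2}$$

Write $h(u)=\psi(u)/u$. If $h$ is nonincreasing, then $\psi(u)\ge v\psi(y)$, and $b<\psi(y)$ gives (4.2). Otherwise $g=\log(h/h(1))$ is concave and nondecreasing, with $g(1)=0$. Hence $g(y)\le yg(2)$ and

$$g(u)\ge\frac{u-1}y\,g(y)\ge vg(y)-g(2).$$

So $h(u)\ge c\,h(y)^v$, that is, $\psi(u)\ge c\,v\,y^{1-v}\psi(y)^v$. Now $b\le y$ gives (4.2).

The probability that $\ell_f(X_i)>y$ for some $i\le m$ is at most $p$. Outside this event, $\ell_f\le\min(\ell_f,1)+V$ at every observation, where $V=\ell_f1\{1<\ell_f\le y\}$. By (4.1) with $a=1/2$,

$$P\Big(\sum_{i\le m}\min(\ell_f(X_i),1)>7y\Big)\le e^{5b/2-7y/2}\le e^{-y}.$$

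By (4.2), $e^{\theta u}-1\le\theta ue^{\theta u}\le\theta y\psi(u)/(cb)$ on $[1,y]$. Thus $(P_0e^{\theta V})^m\le e^{\theta y/c}$, and

$$P\Big(\sum_{i\le m}V(X_i)>(1+1/c)y\Big)\le e^{-\theta y}=p.$$

Take $K_\psi=8+1/c$. □

For the counterexamples we need a converse Borel–Cantelli lemma. Its correlation bound is the one behind [3].

**Lemma 4.4.** *Let $E_k$ be an event that depends symmetrically on $X_1,\ldots,X_{2^k}$. If $\sum P(E_k)=\infty$, then almost surely infinitely many $E_k$ occur.*

*Proof.* Let $n=2^k$. In the Hoeffding decomposition of $1_{E_k}$, the terms of a given order $s$ have equal variances. Conditioning on $X^m$, $m\le n$, keeps a fraction $\binom ms/\binom ns\le m/n$ of them for each $s\ge1$. Hence

$$|\mathrm{Cov}(1_{E_j},1_{E_k})|\le2^{-|j-k|/2}\sqrt{P(E_j)P(E_k)}.$$

The variance of $\sum_{k\le N}1_{E_k}$ is therefore at most a constant times its mean. By Chebyshev's inequality the sum tends to infinity in probability, and by monotonicity almost surely. □

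*Proof of Theorem 2.1.* Let $D_k$ be the set in the conclusion, and put $V_n=e^{Kx_k}\int_{D_k}R_n\,dQ_k$. Apply Lemma 4.1 to the normalized restriction of $\Pi_{k,\beta_k}$ to $W_k$. Outside an event of probability $4p_k$, we get $\Pi_n(D_k\mid X^n)\le4V_n$ throughout block $k$. Since $\min(1,V_n)$ is a supermartingale, for $0<\delta\le1$,

$$P\Big(\max_{n_k\le n\le m_k}\Pi_n(D_k\mid X^n)>\delta\Big)\le4p_k+\frac4\delta E\min(1,V_{n_k}). \tag{4.3}$$

The set $D_k$ is covered by the balls $A_{k,\gamma}(r\rho_{k,\gamma})$, $\gamma\in I_k^+$, together with the shells

$$\{f\in\mathcal P_{k,\gamma}:(j-1)\rho_{k,\gamma}\le d(f,f_0)<j\rho_{k,\gamma}\},\qquad\gamma\in I_k,\ j>r.$$

By (1), each shell splits into at most $e^{Gn_k\rho_{k,\gamma}^2}$ nonempty pieces, each inside a ball of radius $\xi j\rho_{k,\gamma}$. Mixtures over a piece are at distance at least $((1-2\xi)j-1)\rho_{k,\gamma}$ from $f_0$.

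We use $\min(1,a_0+\sum_ia_i)\le a_0+\sum_ia_i^\alpha$, with $a_0$ the contribution of the balls and $a_i$ those of the pieces. We have $Ea_0\le q_k$. By Lemma 4.2 and (2), the expected contribution of the shell $(\gamma,j)$ is at most

$$\mu_{k,\gamma}^\alpha\exp\big\{(G+\alpha K-\varphi(j))\,n_k\rho_{k,\gamma}^2\big\}.$$

The function $\varphi(t)/t^2$ is nondecreasing, so $\varphi(j)\ge\varphi(r)j^2/r^2$. By (2.1) and $\rho_{k,\gamma}\ge\rho_k$, the last display is at most

$$\mu_{k,\gamma}^\alpha\,e^{-(C+F)x_k}\,e^{-\varphi(r)(j^2/r^2-1)x_k}.$$

By (4), $x_k\ge1$ for large $k$. Summing over $j$ and $\gamma$ gives $E\min(1,V_{n_k})\le q_k+O(e^{-Cx_k})$. So (4.3) is summable for every $\delta$, and the Borel–Cantelli lemma applies. □

*Proof of Theorem 2.3.* The terms of (2.2) decrease in $C$. Hence one of the following holds:

- (A) $\sum n_k\eta_k^2/\psi(Cx_k)=\infty$ for all $C$;
- (B) $\sum e^{-Cx_k}=\infty$ for all $C$.

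If a nonnegative series $\sum_ka_k(t)$ diverges for each fixed $t$, then $\sum_ka_k(t_k)$ diverges for some $t_k\to\infty$, which may be taken to grow as slowly as we wish. We always choose $t_k$ in this way, among the powers $2,4,8,\ldots$

Let $f_0=1_{[0,1]}$ on the sample space $[0,2]$. We specify densities on $[0,1]$ and spread any remaining mass over $(1,2]$. Let $\sigma_1,\sigma_2,\ldots$ be the Rademacher functions on $[0,1]$. We use the standard binomial estimate

$$P\Big(\frac1n\sum_{i\le n}\sigma_k(X_i)\ge a\Big)\ge c\,e^{-na^2/c},\qquad0\le a\le1/2, \tag{4.4}$$

with a universal $c>0$. On the event in (4.4), the likelihood of $1+a'\sigma_k$ increases in $a'\in[0,a]$. All our examples have a single model, so (3) is empty.

(i) On block $k$ put mass $1/2$ on each of two densities $g_k\in B_\psi(\eta_k)$ and $f_k$. Then (1) and (2) hold with $\mu_k=2$. Arrange that $t_k\rho_k^2\le1/4$.

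In case (A), take $P_0$-independent sets $O_k\subset[0,1]$ of measure

$$u_k=\min\{1/n_k,\ \eta_k^2/2,\ \eta_k^2/\psi(t_kx_k)\},\qquad\text{with }\sum n_ku_k=\infty.$$

Let $g_k$ equal $e^{-t_kx_k}$ on $O_k$ and $1$ elsewhere, and let $f_k=1-t_k\rho_k^2/4$. With probability at least $n_ku_k/2$, one of the first $n_k$ observations lies in $O_k$. In that event

$$R_{n_k}(g_k)\le e^{-t_kx_k}\le R_{n_k}(f_k).$$

In case (B), take $g_k=f_0$ and $f_k=1+\sqrt{t_k}\rho_k\sigma_k$. The event in (4.4) with $n=n_k$ and $a=\sqrt{t_k}\rho_k$ again gives $R_{n_k}(g_k)\le R_{n_k}(f_k)$. Its probability is at least $ce^{-t_kx_k/c}$.

In both cases the events are independent and their probabilities have infinite sum. Since $H(f_k,f_0)/\rho_k\to\infty$, part (i) follows.

(ii) We use only large indices, so that $\rho_l\le1/2$ and $x_l\ge1$. Note that $\rho_l^2/2\le\rho_{l+1}^2\le\theta\rho_l^2/2$. We shall construct $f_l\in B_\psi(\rho_l)$ with $H(f_l,f_0)\ge\rho_l/3$, and give it prior mass $\pi_l\propto\exp(-\sum_{i\le l}x_i)$.

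Since $\rho_l$ decreases geometrically, the covering numbers in (1) are bounded. The ball of radius $j\rho_k$, $j\ge2$, contains only $f_l$ with $l\ge k-O(\log j)$. Its $Q_k$-mass is thus at most $2e^{O(x_k\log j)}$, which gives (2).

Write $t_k=2^{s_k}$ with $s_k\le k/2$, and $k'=k-s_k$. Then $\rho_{k'}/\rho_k\to\infty$. By Lemma 4.4, it suffices to find symmetric events $E_k$ with $\sum P(E_k)=\infty$ on which the posterior mass of $\{f_l:l>k'\}$ at time $n=2^k$ tends to zero.

In case (B), let $f_l=1+\rho_l\sigma_1$, and let $E_k$ be the event that the sample mean of $\sigma_1$ is at least $\rho_{k'}$. By (4.4), $P(E_k)\ge ce^{-t_kx_k/c}$. On $E_k$ the mass in question is at most $\sum_{l>k'}\pi_l/\pi_{k'}$, which tends to zero.

In case (A), take disjoint sets $O_k\subset[0,1]$ of measure

$$u_k=4^{-t_k-2}\min\{2^{-k},\ \rho_k^2/\psi(t_kx_k)\}.$$

Let $N_l$ be the union of the $O_k$ with $k'<l\le k+t_k$. Let $f_l=e^{-t_kx_k}$ on each such $O_k$, and $f_l=1-\rho_l^2/4$ off $N_l$. For these $k$ we have $|k-l|\le t_k$, so $2^{-k}\le2^{t_k}2^{-l}$ and $\rho_k^2\le2^{t_k}\rho_l^2$. Summing over them and using $\sum_k2^{-|k-l|}\le3$, we get

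$$P_0(N_l)\le\tfrac3{16}2^{-l},\qquad P_0[\psi(\ell_{f_l});\,\ell_{f_l}>1]\le\tfrac3{16}\rho_l^2.$$

It follows that $\rho_l/2\le H(f_l,f_0)\le\rho_l$ and $f_l\in B_\psi(\rho_l)$.

Let $E_k$ be the event that exactly one of the first $n=2^k$ observations lies in $O_k$ and none lies in $N_{k'}$. These two sets are disjoint and have total measure at most $t_k/(4n)$. Thus $P(E_k)\ge2^ku_ke^{-t_k/2}$, and by (A) we can make the sum diverge. On $E_k$,

$$R_n(f_{k'})\ge e^{-t_kx_k/2},\qquad R_n(f_l)\le e^{-t_kx_k}\quad\text{for }k'<l\le k+t_k.$$

The $f_l$ with $l>k+t_k$ have $R_n(f_l)\le1$ and total prior mass at most $2e^{-t_kx_k}\pi_{k'}$. So the posterior mass of $\{f_l:l>k'\}$ is at most $4e^{-t_kx_k/2}$. □

*Proof of Theorem 2.5.* We group the sample sizes by the value of $n\varepsilon_n^2$. Let

$$S_i=\{n:2^i\le n\varepsilon_n^2<2^{i+1}\}.$$

This set is finite. If it is nonempty, let $m$ be its largest element and $x=m\varepsilon_m^2$. For all $n\in S_i$ we use only the hypotheses at $m$.

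Write $Z_n(A)=\int_AR_n\,d\Pi$. Split $\mathcal F_m$ into at most $e^{Gx}$ sets $B$, each inside a ball of radius $\varepsilon_m$. Let $\delta_B$ be the $d$-distance from $f_0$ to that ball. Consider the following three statements, each for all $n\le m$:

$$\int R_n\,d\Pi\ge\tfrac14e^{-(F+K)x},\qquad Z_n(\mathcal F_m^c)\le e^{-(F+K+1)x},\qquad Z_n(B)\le e^{2(G+1)x-n\delta_B^2}\ \text{ for all }B.$$

By Lemmas 4.1 and 4.3, the first fails with probability at most $4e^{-x}+8x/\psi(x)$. For $B_2$ and $K=2$, Chebyshev's inequality gives $4/x$ instead. The second fails with probability at most $e^{-x}$, by Ville's inequality. So does the third, by Ville's inequality, Lemma 4.2 with $\alpha=1/2$ and a union bound. The integral condition gives $\sum_i2^i/\psi(2^i)<\infty$. Hence almost surely all three statements hold for all large $i$.

For $n\in S_i$ we have $x/2\le n\varepsilon_n^2\le2x$ and $\varepsilon_m\le\sqrt2\,\varepsilon_n$. If $B$ meets $\{d(f,f_0)\ge r\varepsilon_n\}$, then $\delta_B\ge(r-3)\varepsilon_n$, and so $n\delta_B^2\ge(3G+F+K+3)x$. These sets contribute at most $e^{-(F+K+1)x}$ in total. The posterior mass is therefore at most $8e^{-x}\le8e^{-n\varepsilon_n^2/2}$.

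For the converse, take $x_k=2^{(1-2a)k}$ in Theorem 2.3(ii). Divergence of the integral gives case (A). Let $\mathcal F_n=\{f_l\}$ carry the whole prior constructed there, and let $2^{k-1}<n\le2^k$. Then $N(\varepsilon_n,\mathcal F_n,H)\le k+1$ and $f_k\in B_\psi(\varepsilon_n)$. Moreover $\log(1/\pi_k)\lesssim\sum_{i\le k}x_i\lesssim n\varepsilon_n^2$. □

*Proof of Theorem 2.6.* Choose $c_D<c''<c'<c$. Then choose $\tau>0$ and $0<\xi<1/3$ with

$$(1+\tau)c_D<c''<(1-3\xi)^2c'.$$

Let $n_k=\lceil\theta^k\rceil$ with $1<\theta<\min(2,c/c')$. For large $k$ write

$$n=n_k,\qquad m=n_{k+1}\le2n,\qquad s=\log k,\qquad\pi=\Pi(U(n^{-1/2})).$$

It suffices to show that the posterior mass of $D_k=\{nH(f,f_0)^2\ge c's\}$ exceeds $e^{-\tau s}$ at some time $t\in[n,m]$ with summable probability. Again put $Z_t(A)=\int_AR_t\,d\Pi$.

*Step 1: a partition.* Let $\Delta_l=(1+\xi)^{l+1}\sqrt{c's/n}$ for $l\ge0$. Within each model, split the shell $\{\Delta_l/(1+\xi)\le H<\Delta_l\}$ by a minimal cover with balls of radius $\xi\Delta_l$. For a resulting piece $B$ put $\Delta_B=\Delta_l$. Mixtures over $B$ are at distance between $\delta_B=(1-3\xi)\Delta_B$ and $\Delta_B$ from $f_0$.

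By the Cauchy–Schwarz inequality and (2.3), the pieces of shell $l$ satisfy $\sum_B\Pi(B)^{1/2}\le K_\xi(\sqrt n\Delta_l)^{D/2}\pi^{1/2}$. Summing over $l$, for large $k$,

$$\sum_B\sqrt n\,\Delta_B\,\Pi(B)^{1/2}e^{-(n-1)\delta_B^2/2}\le\pi^{1/2}e^{-c''s/2}. \tag{4.5}$$

*Step 2: the denominator.* For integers $0\le j\le j_1=\lceil(1+\tau)s\rceil$, let $\nu_j$ be the normalized restriction of $\Pi$ to $U(\sqrt{e^{-j}/n})$. By (2.3), this ball has mass $\gtrsim\pi e^{-jD/2}>0$. Put

$$\omega_j(x)=\nu_j\{f:\ell_f(x)>1\},\qquad T_j=\sum_{i\le m}\omega_j(X_i).$$

By (4.1), $P_0\omega_j\le7e^{-j}/n$. Hence $P(T_{j_1}>1/2)=O(k^{-1-\tau})$.

Call $f$ *bad* if $\sum_{i\le t}\min(\ell_f(X_i),1)>\tau s$ for some $t\le m$. By (4.1) with $a=3/\tau$ and Ville's inequality, each $f\in U(n^{-1/2})$ is bad with probability $O(k^{-3})$, uniformly in $f$. So, outside an event of summable probability, $T_{j_1}\le1/2$ and the bad densities have $\nu_j$-mass at most $1/4$ for every $j\le j_1$.

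Suppose this is so, and let $j$ be the least index with $T_j\le1/2$. A set of $\nu_j$-mass at least $1/4$ consists of densities that are not bad and have $\ell_f(X_i)\le1$ for all $i\le m$. Therefore, for a constant $c_*>0$,

$$\min_{t\le m}\int R_t\,d\Pi\ge c_*\pi e^{-jD/2-\tau s}.$$

Put $w_j=c_*\pi e^{-jD/2-2\tau s}$ and $F_j=\{\max_{n\le t\le m}Z_t(D_k)>w_j\}$. It remains to bound

$$P(F_0)+\sum_{j=1}^{j_1}P\big(F_j\cap\{T_{j-1}>1/2\}\big). \tag{4.6}$$

*Step 3: the numerator given one observation.* By Lemma 4.2, Ville's inequality and (4.5), $P(F_0)\lesssim e^{\tau s-c''s/2}$.

For $j\ge1$, fix $i\le m$ and condition on $X_i=x$. Let $R_t^{(i)}$ be $R_t$ without its $i$th factor, and let $d\Pi_x=(1+f(x)/f_0(x))\,d\Pi$. Both for $t<i$ and for $t\ge i$,

$$Z_t(D_k)^{1/2}\le\sum_B\Big(\int_BR_t^{(i)}\,d\Pi_x\Big)^{1/2}.$$

The right side is a supermartingale in $t$. Let $f_B$ be the prior mean density on $B$. Lemma 4.2 and Ville's inequality give

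$$P(F_j\mid X_i=x)\le w_j^{-1/2}\sum_B\Pi(B)^{1/2}\Big(1+\frac{f_B(x)}{f_0(x)}\Big)^{1/2}e^{-(n-1)\delta_B^2/2}.$$

We have $(1+z^2)^{1/2}\le2+|z-1|$, $0\le\omega_{j-1}\le1$ and $\Delta_B\ge n^{-1/2}$. By the Cauchy–Schwarz inequality,

$$P_0\Big[\omega_{j-1}\Big(1+\frac{f_B}{f_0}\Big)^{1/2}\Big]\le2P_0\omega_{j-1}+\Delta_B\sqrt{P_0\omega_{j-1}}\lesssim e^{-j/2}\frac{\Delta_B}{\sqrt n}.$$

Sum over $i\le m\le2n$ and use (4.5). This yields

$$P\big(F_j\cap\{T_{j-1}>1/2\}\big)\le2E[T_{j-1}1_{F_j}]\lesssim\exp\Big\{\tau s+j\Big(\frac D4-\frac12\Big)-\frac{c''s}2\Big\}.$$

For $0\le j\le j_1$ we have $j(D/4-1/2)\le(1+\tau)s(c_D-2)/2+O(1)$. Hence (4.6) is

$$O\big(k^{-1-(c''-(1+\tau)c_D)/2}\log k\big),$$

which is summable. This proves the first assertion.

*Step 4: sharpness.* Let $c<c'<c_D$, and use the sample space of the proof of Theorem 2.3. For large $l$ we construct $f_l$ with

$$h_l^2:=H(f_l,f_0)^2\sim c'2^{-l}\log l,$$

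and give it prior mass $\pi_l\propto h_l^D$. Then $\Pi(U(\varepsilon))\approx\min(\varepsilon,1)^D$, and the covering numbers in (2.3) are bounded for each $\xi$. So (2.3) holds. By Lemma 4.4, it suffices to show that $\{f_l:l\le k\}$ has posterior mass at least $1/2$ at time $n=2^k$ with nonsummable probability.

Suppose first that $D\le2$, so that $c'<2$. Let $f_l=1+a_l\sigma_l$ with $a_l^2=4c'2^{-l}\log l$. Choose $\tau>0$ with $(1+\tau)^2c'<2$. By the Berry–Esseen theorem, the event

$$\sum_{i\le n}\sigma_k(X_i)\ge(1+\tau)na_k/2$$

has probability $k^{-(1+\tau)^2c'/2+o(1)}$, which is not summable. On it, $\log R_n(f_k)\ge(\tau-o(1))na_k^2/2\to\infty$. Independently of it, with probability at least $1/2$,

$$\sum_{l>k}\pi_lR_n(f_l)\le2\sum_{l>k}\pi_l\lesssim\pi_k.$$

This settles the first case.

Suppose next that $D>2$, so that $c'<1+D/2$. Take disjoint sets $O_k\subset[0,1]$ of measure $1/(k2^k)$. On $[0,1]$ define

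$$f_l=\begin{cases}l&\text{on }O_l,\\0&\text{on }O_k\text{ if }k<l\le k+\log_2k,\\1-c'2^{-l}\log l&\text{elsewhere.}\end{cases}$$

For large $l$ its integral over $[0,1]$ is at most one. Its zero set has measure at most $2^{1-l}$, so $h_l^2=c'2^{-l}\log l+O(2^{-l})$.

Consider the event that exactly one of the first $n=2^k$ observations lies in $O_k$, and none lies in the zero set of $f_k$ or in $\bigcup_{l>k}O_l$. Its probability is at least $k^{-1}(1-4/n)^{n-1}\gtrsim1/k$. On this event,

$$R_n(f_k)\gtrsim k^{1-c'},\qquad R_n(f_l)=0\ \text{ for }k<l\le k+\log_2k,$$

and $R_n(f_l)\le1$ for all larger $l$. Those larger $l$ have total prior mass $\lesssim\pi_kk^{-D/2}$. The posterior mass of $\{f_l:l>k\}$ is therefore $O(k^{c'-1-D/2})$, which tends to zero. □
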